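# Edit Discovery Without the Posterior: Selective Feedback Costs a Square-Root Term for Monotone Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

A method for sending human–AI interactions to a costly editor typically has two parts: a score, which stands in for the posterior edit probability, and a controller, which turns scores into selections. Controllers are designed as if the posterior were known. In deployment, only selected labels are seen, and they may follow no distribution. We bound the cost of this mismatch.

Consider $T$ batches of $n$ interactions and arbitrary label-independent constraints on the selections. Let the loss be a nondecreasing function, 1-Lipschitz in the maximum norm, of $K$ running weighted edit counts. The weights lie in $[-1,1]$, have $\ell_1$ norm at most $m$ per round, and are nonnegative on skipped interactions. We prove that the minimax loss under adversarial labels and selective feedback is within $9\sqrt{mnT\ln(2eK)}$ of the minimax loss of a controller that is shown an adversarially chosen posterior before each selection. The reduction treats the controller as a black box and never overrides it to explore.

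For $n\ge2m$, $K\ge n/m$ and large $T$, the rate is optimal up to a factor $O(\sqrt{\ln(n/m)})$. Without the sign condition, the gap can be linear in $T$. We derive distribution-free guarantees on missed edits. Under a well-specified model with conditionally independent labels, a second reduction covers the downstream value of monotone, bounded-influence retraining.

## 1 Introduction

The logs of a deployed AI system contain many responses that an expert would accept and some that an expert would correct. The corrections are valuable training data, but each one must be found by paying an editor to look. Mirrokni, Kiyani, Pappas and Hassani (2026) call this task *edit discovery*.

They prove two results. When the posterior edit probability is known, a cost-adjusted threshold on it is optimal. On an arbitrary stream, their controller EDIT respects the budget and limits the average confirmation rate, whatever score it is given.

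Nothing connects these two results. The online guarantee holds for a random score, so it cannot say how many edits are found. The natural remedy is to learn the posterior, and it meets three obstacles. An arbitrary stream has no posterior to learn. The labels of skipped interactions stay hidden. Finally, the controller decides which labels are revealed, and it may refuse to explore because the budget is spent or the editor is busy. This leads to the question we study:

> *Using only the selected labels of an arbitrary stream, can we produce scores that a given controller may treat as the true posterior?*

We show that we can, provided that turning a skipped confirmation into a skipped edit never improves the objective. For such objectives the score needs two properties. In aggregate, it should not overstate the edits among selected interactions, and it should not understate the edits that a competing policy would find. We achieve both at the square-root rate, for every controller that can be simulated, without a statistical model.

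**Contributions.**

- We prove that a monotone edit-discovery problem with $K$ edit counts has the same minimax value under selective feedback as with an announced posterior, up to $O(\sqrt{mnT\ln(2K)})$ (Theorem 1). The constraints may be nonconvex and may couple all rounds.
- We give a scoring algorithm, SCOUT, that achieves this using only simulated calls to the controller (Theorem 2).
- We show that the rate is nearly optimal and that the sign condition cannot be dropped. Demanding two-sided accuracy from the score costs $\Omega(T^{2/3})$, even for a threshold controller (Theorem 3).
- We obtain an observable upper bound on Type-II error, an efficiency guarantee for unit-cost EDIT, and a constant-factor guarantee under a total budget against policies with a stricter Type-I level. Under a well-specified model, we extend the transfer to nonlinear downstream value (Theorem 4).

## 2 Related Work

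**Selective supervision with error control.** Kiyani et al. (2026) control an unobserved error rate by imposing a minimum query probability. Gollapudi et al. (2026) combine adversarial validity with efficiency on stochastic inputs. Ao et al. (2024) maximize discoveries under a false discovery constraint when i.i.d. posteriors are observed. Each of these works analyzes controllers built for its own problem.

**Forecasts that decision makers can trust.** When every label is revealed, minimax duality lets one assume that the adversary announces a distribution first (Abernethy et al., 2009). Related constructive ideas include defensive forecasting (Vovk et al., 2005), forecast hedging (Foster and Hart, 2021) and outcome indistinguishability (Dwork et al., 2021).

The closest algorithms are those of Noarov et al. (2023), Bechavod et al. (2025) and Farina and Perdomo (2026). We take from this line the design of weighting tests and hedging against their average, which already yields the full-feedback analogues of Theorems 1 and 2. These methods require all labels. General approachability under partial monitoring has cumulative rate $T^{2/3}$ (Kwon and Perchet, 2017).

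**Partial feedback and constraints.** Our feedback model is a batch form of apple tasting (Helmbold et al., 2000). The rate $\sqrt{mnT\ln K}$ is known for ordinary regret in slate selection (Auer et al., 2002; Kale et al., 2010). We use the implicit-exploration estimator of Kocák et al. (2014) and Neu (2015).

Adversarial bandits with long-term constraints are usually handled by Lagrangian methods tailored to a family of constraints (Immorlica et al., 2022; Castiglioni et al., 2023). Kakade et al. (2009) convert *offline* approximation algorithms into online learners. Our reduction starts from an *online* algorithm with arbitrary internal state. We know of no earlier reduction of this kind for adversarial selective feedback.

**Optimism as an interface.** Passing upper confidence bounds to an existing algorithm is established practice in stochastic models (Cheung et al., 2022; Agarwal et al., 2024; Hu and Ghuge, 2026). Theorem 2 provides an aggregate form of optimism without such a model. The scorer in Theorem 4 adapts the counterfactual confidence bounds of Xu and Zeevi (2020) and the regression analysis of Foster and Rakhlin (2020) to arbitrary controllers.

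## 3 Fundamentals of Monotone Edit Discovery

We first define the class of problems. We then compare a controller that is shown the posterior with a learner that sees only selected labels.

### 3.1 Problem Formulation

In round $t=1,\dots,T$, side information $x_t$ arrives from a countable set. It contains a batch of $n$ interactions, their costs, and the recommendations of any reference policies. The hidden labels are $A_t\in\{0,1\}^n$, where $1$ denotes an edit and $0$ a confirmation. A selection is a vector $\pi_t\in\{0,1\}^n$, and $|\pi_t|$ is its size.

**Constraints.** The selection must belong to a nonempty family $\mathcal F_t$, which may be any function of $x_{\le t}$ and $\pi_{<t}$. This covers per-round budgets, total budgets, budgets that carry over, and editors who remain busy for known periods.

**Ledgers.** Fix an integer $1\le m\le n$. A vector $\psi\in[-1,1]^n$ is *admissible* for $\pi$ if

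$$
\|\psi\|_1\le m
\qquad\text{and}\qquad
\psi_i\ge0\ \text{ whenever }\pi_i=0. \tag{1}
$$

A *ledger* assigns to each round a vector $\psi_t$ that is admissible for $\pi_t$ and is a function of $(x_{\le t},\pi_{\le t})$. Given $K$ ledgers and vectors $y_t\in[0,1]^n$, define the running totals

$$
G_{j,t}(y)=\sum_{s\le t}\langle\psi_s^j,y_s\rangle .
$$

The table gives four examples. The first two require selections of size at most $m$. The last two correspond to the per-round averaged errors of Mirrokni et al. (2026): the confirmation rate among selected interactions and the edit rate among skipped ones.

| Quantity | Weight $\psi_t$ |
|---|---|
| Minus the number of discovered edits | $-\pi_t$ |
| Edits found by a reference policy $h$ | $h_t$ |
| $T\,\widehat{\mathrm{Err}}_{\mathrm I}$, up to a label-free term | $-\pi_t/(1\vee\lvert\pi_t\rvert)$ |
| $T\,\widehat{\mathrm{Err}}_{\mathrm{II}}$ | $(\mathbf 1-\pi_t)/(1\vee(n-\lvert\pi_t\rvert))$ |

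> **Monotone edit discovery.** Choose $\pi_t\in\mathcal F_t$ online to minimize a bounded loss $\Phi(x,\pi,G(A))$, where
> $$\Phi(x,\pi,G)-\Phi(x,\pi,G')\le\max_{j,t}\,(G_{j,t}-G'_{j,t})_+ . \tag{2}$$

Condition (2) says that $\Phi$ is nondecreasing and 1-Lipschitz in the ledgers. Its dependence on $x$ and $\pi$ is unrestricted.

For example, consider the worst Type-I violation over time and the shortfall from a given fraction of the best reference policy's edits. Half the larger of these two quantities satisfies (2). After rescaling, one may also penalize reference policies for their own confirmations.

### 3.2 The Value of Knowing the Posterior

In the *informed regime*, an adversary announces $x_t$ and edit probabilities $q_t\in[0,1]^n$. The controller then selects, and the ledgers record expected counts. The value of this game is

$$
V_{\mathrm{inf}}=\sup_{x_1,q_1}\min_{\pi_1\in\mathcal F_1}\cdots\sup_{x_T,q_T}\min_{\pi_T\in\mathcal F_T}\Phi(x,\pi,G(q)).
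$$

This is a deterministic online optimization problem in which nothing needs to be learned.

In the *selective regime*, an adversary who knows the past chooses $x_t$ and $A_t$. The learner sees $x_t$, selects using fresh randomness, and observes $A_{t,i}$ only where $\pi_{t,i}=1$. The value is

$$
V_{\mathrm{sel}}=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \mathbb E\,\Phi(x,\pi,G(A)).
$$

**Theorem 1 (Equivalence of the two regimes).** *Every monotone edit-discovery problem with $K$ ledgers satisfies*

$$
-\sqrt{\tfrac12 mT\ln(eK)}\ \le\ V_{\mathrm{sel}}-V_{\mathrm{inf}}\ \le\ 9\sqrt{mnT\ln(2eK)}.
$$

*Moreover, suppose a deterministic informed controller has loss at most $v$ on every sequence $(x,q)$. Run unchanged on the scores of Section 4 with $\delta=1/e$, it has expected loss at most $v+9\sqrt{mnT\ln(2eK)}$ in the selective regime.*

For fixed batch size and $\ln K=o(T)$, a guarantee expressed by (2) is therefore achievable up to $o(T)$ in one regime exactly when it is achievable in the other. In particular, the best competitive ratios of this form coincide, including for problems whose ratio is still unknown. Hard constraints transfer exactly, because the controller makes every selection.

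## 4 Online Scoring Under Selective Feedback

Theorem 1 follows from a more general statement about scores.

> **Scoring protocol.** In round $t$:
> 1. The adversary chooses $x_t$ and the hidden labels $A_t$.
> 2. The observed history and $x_t$ determine a controller $\sigma_t:[0,1]^n\to\{0,1\}^n$. The scorer may evaluate it without invoking the editor.
> 3. The scorer announces $q_t$. The selection is $\pi_t=\sigma_t(q_t)$, and the selected labels are revealed.

The map $\sigma_t$ need not be continuous or monotone. A *test* is a sequence of maps $\psi_t(q,\pi)$, determined by the observed history and $x_t$, whose values are admissible for $\pi$. Every ledger is a test. Given $K$ tests, the scorer aims to keep the following error small:

$$
\Gamma=\max_{j\le K,\ t\le T}\Big(\sum_{s\le t}\big\langle\psi^j_s(q_s,\pi_s),\,A_s-q_s\big\rangle\Big)_+ .
$$

### 4.1 SCOUT Policy

We call the scorer SCOUT, for *Scores from Controller-Oracle Updates and Tests*. Fix $\delta\in(0,1/e]$ and set

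$$
\Lambda=\ln\frac{2K}{\delta},\qquad
\lambda=\frac12\sqrt{\frac{\Lambda}{mnT}},\qquad
\gamma=2\lambda m,\qquad
\xi=\sqrt{\frac{n}{mT}} .
$$

Initialize $\widehat G_{j,0}=0$ for every $j$. Round $t$ has four steps.

**Weight the tests.** Let $w$ be the probability vector with $w_j\propto\exp(\lambda\widehat G_{j,t-1})$.

**Simulate the controller.** Start from any $q^1\in[0,1]^n$, such as an existing edit score. For $r=1,\dots,T$, compute

$$
\pi^r=\sigma_t(q^r),\quad
\psi^{j,r}=\psi^j_t(q^r,\pi^r),\quad
\Psi^r=\sum_jw_j\psi^{j,r},\quad
q^{r+1}=\mathrm{clip}_{[0,1]^n}(q^r+\xi\Psi^r). \tag{3}
$$

Record the averages

$$
p_i=\frac1T\sum_r\pi_i^r,\qquad
u^j_i=\frac1T\sum_r\psi_i^{j,r}(1-\pi_i^r).
$$

**Announce a score.** Draw $r$ uniformly from $\{1,\dots,T\}$ and announce $q_t=q^r$. The controller then selects $\pi_t=\pi^r$.

**Update.** Let $\bar A_t$ agree with $A_t$ on selected interactions and equal $1$ elsewhere. Set

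$$
\widehat G_{j,t}=\widehat G_{j,t-1}+\langle\psi^{j,r},\bar A_t-q_t\rangle-\sum_i u^j_i\,\frac{\pi_{t,i}(1-A_{t,i})}{p_i+\gamma}. \tag{4}
$$

A round takes $T$ simulated controller calls, $KT$ test evaluations and $O(KnT)$ arithmetic operations.

**Theorem 2 (Scores for every controller).** *Let $R=9\sqrt{mnT\ln(2K/\delta)}$. For every controller, every family of $K$ tests and every adversary in the scoring protocol, SCOUT satisfies*

$$
\Pr[\Gamma>R]\le\delta
\qquad\text{and}\qquad
\mathbb E\,\Gamma\le R .
$$

The selection probabilities $p_i$ may be zero, so the estimate in (4) can be badly biased. The main step of the proof shows that this does no harm. Up to $O(\gamma n)$ per round, the bias and variance together act as if each label $A_{t,i}$ were replaced by

$$
a_i=1-(1-A_{t,i})\Big(\frac{p_i}{p_i+\gamma}\Big)^2 .
$$

This is still a point of $[0,1]^n$, and the loop (3) protects against all such points at once. Because $a_i\ge A_{t,i}$, condition (1) makes the replacement conservative on skipped interactions.

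Randomization is needed. Take $n=1$ and the controller $\pi=\mathbf 1\{q>1/2\}$. Against a deterministic scorer, the labels $A_t=1-\pi_t$ make the errors of the tests $-\pi$ and $1-\pi$ sum to at least $T/2$.

### 4.2 Limits of the Transfer

**Theorem 3 (Lower bounds).**

*(a) Let $k=\lfloor n/m\rfloor\ge2$, $K\ge k$, $\ell=\lfloor\ln K/\ln k\rfloor$ and $T\ge k\ell$. Some monotone problem with at most $K$ ledgers has*

$$
V_{\mathrm{sel}}-V_{\mathrm{inf}}\ge\tfrac1{80}\sqrt{mnT\ell}.
$$

*(b) If the sign condition in (1) is dropped, some problem with $n=K=2$ and $m=1$ has $V_{\mathrm{sel}}-V_{\mathrm{inf}}\ge T/2-1$.*

*(c) Let $n=1$ and $\pi=\mathbf 1\{q>1/2\}$. Define $\Gamma$ using the tests $-\pi$ and $+1$, together with the inadmissible weight $-1$. For large $T$, every scorer has $\mathbb E\,\Gamma\ge(T/128)^{2/3}$ on some i.i.d. stream.*

By (a), Theorem 1 is tight up to a constant in this range whenever $n/m$ is bounded. Part (c) explains why SCOUT does not try to estimate the posterior: even matching the overall edit rate rules out square-root error.

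## 5 Applications

In Sections 5.1 and 5.2, $\Pi$ is a finite class of reference policies. Each $h\in\Pi$ recommends a selection $h_t$, which is included in $x_t$.

### 5.1 Missed Edits Under EDIT

With unit costs and an integer budget $B_t$, EDIT selects the highest scores above its adaptive threshold $\alpha_t$, up to $B_t$ of them. We break ties at the budget cutoff by index, whereas the original rule drops them. The pathwise Type-I bound of Mirrokni et al. (2026, Theorem 2) is unaffected. Its proof uses only the update of $\alpha_t$ and the fact that nothing is selected when $\alpha_t>1$.

**Corollary 1.** *Suppose all selections and recommendations have size at most $m$. Run SCOUT with the tests $-\pi$, all $h\in\Pi$, and the Type-II ledger, so that $K=|\Pi|+2$. With probability at least $1-\delta$, the following hold.*

*(a) For any controller,*

$$
\widehat{\mathrm{Err}}_{\mathrm{II}}\le\frac1T\sum_t\frac{\langle\mathbf 1-\pi_t,q_t\rangle}{1\vee(n-|\pi_t|)}+\frac RT .
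$$

*(b) For unit-cost EDIT and every $h\in\Pi$ that respects the budgets,*

$$
\sum_t\langle h_t-\pi_t,A_t\rangle\le\sum_t\alpha_t\big(|h_t|-|\pi_t|\big)+2R .
$$

The right side of (a) can be computed during deployment, although it may be conservative. The left side of (b) is the number of edits EDIT misses minus the number $h$ misses. So $h$ can lead by more than $2R$ only by making more editor calls, weighted by EDIT's own thresholds.

### 5.2 Type-I Control With a Total Budget

The next result passes SCOUT's scores to the online knapsack rule of Zhou et al. (2008), which was designed for known values.

**Corollary 2.** *Let costs lie in $[1,C]$, let $B>0$ be a total budget, and let $0\le\varepsilon'<\varepsilon<1$. Define $R$ with $m=n$ and $K=|\Pi|+1$. There is a learner that never exceeds the budget and, against any adversary, satisfies both of the following with probability at least $1-\delta$.*

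*(a) At every time, its number of confirmations is at most $\varepsilon$ times its number of selections, plus $R$.*

*(b) Suppose $h\in\Pi$ has total cost at most $B$, has pooled confirmation rate at most $\varepsilon'$, and finds $E_h$ edits. Then the number of edits found by the learner is at least*

$$
\frac{\varepsilon-\varepsilon'}{\varepsilon(1-\varepsilon')}\cdot\frac{E_h}{1+\ln\frac{C}{1-\varepsilon}}-\frac{2R}{\varepsilon}-2C .
$$

For $\varepsilon'=0$ and small $\varepsilon$, the factor approaches $1/(1+\ln C)$. This is the optimal ratio for online knapsack with known values and this range of densities (Zhou et al., 2008).

### 5.3 Downstream Value

The quality of a retrained model can depend on which edits were found in ways that no short list of ledgers captures. Under a statistical assumption, the transfer extends to such objectives.

Assume that, given the past and $x_t$, the labels are independent with means $\eta_{t,i}$. Assume also that an online regression method outputs $f_t\in[0,1]^n$ before each selection and guarantees

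$$
\mathbb E\sum_{t,i}\pi_{t,i}(f_{t,i}-\eta_{t,i})^2\le\mathrm{Est}. \tag{5}
$$

Write $\pi\circ A$ for the revealed labels. Let $L(x,\pi,\pi\circ A,\eta)$ be a bounded loss that changes by at most one when a revealed label is flipped, and suppose

$$
L(\,\cdot\,,\eta)-L(\,\cdot\,,\eta')\le\sum_{t,i}(\eta_{t,i}-\eta'_{t,i})_+ . \tag{6}
$$

The informed value now includes the randomness of the labels:

$$
V'_{\mathrm{inf}}=\sup_{x_1,q_1}\min_{\pi_1\in\mathcal F_1}\mathbb E_{A_1\sim q_1}\cdots\sup_{x_T,q_T}\min_{\pi_T\in\mathcal F_T}\mathbb E_{A_T\sim q_T}\,L(x,\pi,\pi\circ A,q).
$$

Here $A_t\sim q_t$ denotes independent Bernoulli coordinates.

**Theorem 4 (Transfer for nonlinear objectives).** *Under these assumptions, for every integer $M\ge1$, some learner with selective feedback satisfies*

$$
\mathbb E\,L(x,\pi,\pi\circ A,\eta)\le V'_{\mathrm{inf}}+M\cdot\mathrm{Est}+\frac{nT(2+\ln M)}{M}.
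$$

*In particular, suppose the posterior belongs to a known finite class $\mathcal H$ with $|\mathcal H|\ge2$, and selections have size at most $m$. Then the excess over $V'_{\mathrm{inf}}$ can be made $O\big(\sqrt{mnT\ln|\mathcal H|\,\ln(enT)}+m\ln|\mathcal H|\big)$.*

For the main example, let $U(x,\pi,\pi\circ A)$ be a bounded measure of model quality after retraining. Suppose it is nondecreasing in each revealed label and changes by at most one when that label is flipped. Let $\mathrm{OPT}(x,\eta)$ be the best expected quality of a feasible adaptive strategy that knows $x$ and $\eta$ in advance.

For every $\rho\in[0,1]$, the loss $L=\rho\,\mathrm{OPT}-U$ meets the assumptions (Appendix A.5). Any fraction of optimal downstream value that can be guaranteed against announced posteriors can therefore be guaranteed without them, up to the term in Theorem 4.

## 6 Conclusion and Limitations

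For monotone objectives, an edit-discovery controller can be designed for announced posteriors and then run on scores learned from selected labels. The additional loss is a square-root term, and the controller's constraints are preserved exactly.

The controller must be available for simulation, and its guarantee must hold for every posterior sequence. Guarantees that rely on i.i.d. posteriors do not transfer automatically. SCOUT takes time linear in the number of tests, and the optimal informed controllers in Theorems 1 and 4 may be expensive to compute.

Our results cover a learner's own Type-II rate and its excess number of missed edits. They do not cover the difference between two policies' Type-II *rates*, which can violate the sign condition. We report no experiments.

## Appendix A: Proofs

We use Ville's inequality throughout: a nonnegative supermartingale starting at one ever reaches $1/\delta$ with probability at most $\delta$.

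### A.1 Proof of Theorem 1

**Upper bound.** Run the given controller on SCOUT's scores, with the ledgers as tests and $\delta=1/e$. The resulting sequence $(x,q,\pi)$ is a legal play of the informed game, so $\Phi(x,\pi,G(q))\le v$ surely. By (2),

$$
\Phi(x,\pi,G(A))\le v+\Gamma .
$$

Theorem 2, proved independently below, gives $\mathbb E\,\Gamma\le9\sqrt{mnT\ln(2eK)}$.

Each $\mathcal F_t$ is finite, so a controller can always choose a selection that minimizes the continuation value in the definition of $V_{\mathrm{inf}}$. Along any play this value never increases. We may therefore take $v=V_{\mathrm{inf}}$.

**Lower bound.** Fix a learner and $\zeta>0$. In each round, let the adversary choose $(x_t,q_t)$ within $\zeta/T$ of the supremum in the informed game, given the earlier play. It keeps $q_t$ hidden and draws $A_t\sim q_t$. Whatever the learner selects,

$$
\Phi(x,\pi,G(q))\ge V_{\mathrm{inf}}-\zeta .
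$$

Condition on the past, $x_t$, $q_t$ and $\pi_t$. The ledger weights are then fixed, and the labels are still independent with means $q_t$. Since $\|\psi_t^j\|_2^2\le m$, Hoeffding's lemma gives

$$
\mathbb E\exp\big(s\langle\psi_t^j,q_t-A_t\rangle\big)\le e^{s^2m/8}\qquad\text{for all }s>0.
$$

Let $D=\max_{j,t}(G_{j,t}(q)-G_{j,t}(A))_+$. Ville's inequality and a union bound give $\Pr[D\ge z]\le Ke^{-2z^2/(mT)}$ for $z>0$. Hence

$$
\mathbb ED^2\le\int_0^\infty\min\{1,Ke^{-2y/(mT)}\}\,dy=\tfrac12mT\ln(eK).
$$

By (2), the learner's expected loss is at least $V_{\mathrm{inf}}-\zeta-\mathbb ED$. Apply $\mathbb ED\le\sqrt{\mathbb ED^2}$ and let $\zeta\to0$. ∎

### A.2 Proof of Theorem 2

We always have $\Gamma\le mT$. If $\lambda m>1$, then $\Lambda>4nT/m$, so $R>mT$ and the claim holds. Assume from now on that $\lambda m\le1$.

Fix a round and condition on the past, $x_t$ and $A_t$. Only the index $r$ remains random. Write $\mathbb E_r$ for its expectation, and drop $t$ and $r$ from the notation where possible. Put $b_i=1-A_i$ and

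$$
O^j=\langle\psi^j,\bar A-q\rangle,\qquad
H^j=\sum_i\psi_i^j(1-\pi_i)b_i,\qquad
\widehat H^j=\sum_i\frac{u_i^j\pi_ib_i}{p_i+\gamma}.
$$

The true increment of test $j$ is $X^j=O^j-H^j$. The increment in (4) is $\widehat X^j=O^j-\widehat H^j$.

Admissibility gives $u^j\ge0$ and $\|u^j\|_1\le m$. It also gives

$$
|O^j|\le m,\qquad 0\le H^j\le m,\qquad 0\le\widehat H^j\le m/\gamma .
$$

Direct calculation gives the first two relations below, and Cauchy–Schwarz gives the third:

$$
\mathbb E_rH^j=\sum_iu_i^jb_i,\qquad
\mathbb E_r\widehat H^j=\sum_i\frac{u_i^jb_ip_i}{p_i+\gamma},\qquad
\mathbb E_r(\widehat H^j)^2\le m\sum_i\frac{u_i^jb_ip_i}{(p_i+\gamma)^2}. \tag{7}
$$

**Step 1: The inner loop protects against every label vector.** Let $a\in[0,1]^n$. Clipping is a Euclidean projection, and $\|\Psi^r\|_2^2\le\|\Psi^r\|_\infty\|\Psi^r\|_1\le m$. Therefore

$$
\|q^{r+1}-a\|_2^2\le\|q^r-a\|_2^2-2\xi\langle\Psi^r,a-q^r\rangle+\xi^2m .
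$$

Summing over $r$ and using $\|q^1-a\|_2^2\le n$, we obtain

$$
\mathbb E_r\langle\Psi,a-q\rangle\le\frac{n}{2\xi T}+\frac{\xi m}{2}=\sqrt{\frac{mn}{T}} . \tag{8}
$$

**Step 2: The estimated totals nearly dominate the true totals.** Let

$$
y=\lambda(X^j-\widehat X^j)=\lambda(\widehat H^j-H^j).
$$

Then $y\le1/2$, so $e^y\le1+y+y^2$. Since $H^j$ and $\widehat H^j$ are nonnegative, $y^2\le\lambda^2((\widehat H^j)^2+m^2)$. By (7),

$$
\mathbb E_re^y\le1+\lambda\sum_iu_i^jb_i\Big[-\frac{\gamma}{p_i+\gamma}+\frac{\lambda m\,p_i}{(p_i+\gamma)^2}\Big]+\lambda^2m^2 .
$$

Each bracket is nonpositive because $\lambda m\le\gamma$. Thus $\mathbb E_re^y\le e^{\lambda^2m^2}$.

Fix any $\delta'\in(0,1)$. By Ville's inequality and a union bound over $j$, with probability at least $1-\delta'/2$,

$$
\sum_{s\le t}X_s^j\le\widehat G_{j,t}+\frac{\ln(2K/\delta')}{\lambda}+\lambda m^2T
\qquad\text{for all }j,t. \tag{9}
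$$

**Step 3: The estimated totals stay small.** Define

$$
u_i=\sum_jw_ju_i^j,\qquad
v_i=\mathbb E_r[\Psi_i\pi_i],\qquad
\theta_i=\Big(\frac{p_i}{p_i+\gamma}\Big)^2 .
$$

Then $\mathbb E_r\Psi_i=u_i+v_i$ and $|v_i|\le p_i$. Because $\gamma=2\lambda m$,

$$
\frac{p_i}{p_i+\gamma}-\frac{2\lambda m\,p_i}{(p_i+\gamma)^2}=\theta_i .
$$

Now use $\bar A_i=1-\pi_ib_i$, the bound $(\widehat X^j)^2\le2m^2+2(\widehat H^j)^2$, and (7):

$$
\begin{aligned}
\mathbb E_r\sum_jw_j\big(\widehat X^j+\lambda(\widehat X^j)^2\big)
&\le\mathbb E_r\langle\Psi,\mathbf 1-q\rangle-\sum_ib_i(v_i+\theta_iu_i)+2\lambda m^2\\
&=\mathbb E_r\langle\Psi,a-q\rangle-\sum_ib_i(1-\theta_i)v_i+2\lambda m^2 ,
\end{aligned}
$$

where $a_i=1-b_i\theta_i$. The vector $a$ lies in $[0,1]^n$ and does not depend on $r$, so (8) applies to it. Moreover,

$$
(1-\theta_i)|v_i|\le\frac{2\gamma}{p_i+\gamma}\,p_i\le2\gamma .
$$

The preceding expectation is therefore at most

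$$
\sqrt{mn/T}+2\gamma n+2\lambda m^2\ \le\ d:=\sqrt{mn/T}+6\lambda mn .
$$

Since $\lambda\widehat X^j\le\lambda m\le1$, the inequality $e^y\le1+y+y^2$ gives

$$
\mathbb E_r\sum_jw_je^{\lambda\widehat X^j}\le e^{\lambda d}.
$$

By the choice of $w$, the process $K^{-1}\sum_j\exp(\lambda\widehat G_{j,t}-\lambda dt)$ is a supermartingale starting at one. With probability at least $1-\delta'/2$,

$$
\widehat G_{j,t}\le\frac{\ln(2K/\delta')}{\lambda}+dT
\qquad\text{for all }j,t. \tag{10}
$$

**Step 4: Combining the bounds.** By (9) and (10), with probability at least $1-\delta'$,

$$
\Gamma\le\frac{2\ln(2K/\delta')}{\lambda}+7\lambda mnT+\sqrt{mnT}. \tag{11}
$$

At $\delta'=\delta$, the right side is at most $(4+3.5+1)\sqrt{mnT\Lambda}\le R$.

Since (11) holds for every $\delta'$, integrating the tail bounds $\mathbb E\,\Gamma$ by the same expression with $1+\ln(2K)$ in place of $\ln(2K/\delta')$. As $\delta\le1/e$, we have $1+\ln(2K)\le\Lambda$. Hence $\mathbb E\,\Gamma\le R$. ∎

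### A.3 Proof of Theorem 3

**(a)** We use Theorem 5.1 of Auer et al. (2002). For $k\ge2$ arms and $N$ rounds, it provides a distribution over binary reward tables on which every bandit algorithm has expected regret at least $\frac1{20}\min\{\sqrt{kN},N\}$ against the best fixed arm.

Form $k$ disjoint groups of $m$ positions, and require the selection to be exactly one group. Divide time into $\ell$ blocks of length $N=\lfloor T/\ell\rfloor\ge k$, appending any leftover rounds to the last block. There are $k^\ell\le K$ policies $h$ that use one fixed group in each block.

Give each such policy the ledger $(h_t-\pi_t)/2$, which is admissible, and let $\Phi=\max_hG_{h,T}$. An informed controller can always select the group with the largest total score, so $V_{\mathrm{inf}}\le0$.

In the selective regime, draw an independent hard reward table for each block. Give all members of a group the reward of the corresponding arm, and set all other labels, including those in leftover rounds, to zero. Conditional on earlier blocks, the learner acts as a $k$-armed bandit algorithm within each block. Therefore

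$$
V_{\mathrm{sel}}\ge\frac m2\cdot\frac{\ell\sqrt{kN}}{20}\ge\frac{\sqrt{mnT\ell}}{80},
$$

where we used $k\ge n/(2m)$ and $N\ge T/(2\ell)$.

**(b)** Allow interaction 1 to be selected freely and forbid selecting interaction 2. Take the loss

$$
\Big|\sum_t(A_{t,2}-\pi_{t,1})\Big| .
$$

It satisfies (2) with the two weights $(0,1)$ and $(0,-1)$. An informed controller can keep $\sum_{s\le t}\pi_{s,1}=\lfloor\sum_{s\le t}q_{s,2}\rfloor$, so $V_{\mathrm{inf}}\le1$.

In the selective regime, set $A_{t,1}=0$, and let all the $A_{t,2}$ equal a single fair coin flip. The selections are independent of the coin, so the expected loss is $T/2$.

**(c)** Suppose that $\mathbb E\,\Gamma\le g$ on all i.i.d. streams, where $g\ge1$. Consider the edit rates $\mu_0=1/4$ and $\mu_1=1/4-\Delta$, with $\Delta=1/(8\sqrt g)$.

Let $N$ be the number of selections. Each selected score exceeds $1/2$, so the test $-\pi$ gives $\mathbb EN\le4g$ under both rates. By the chain rule, the laws $P_0,P_1$ of the observed history satisfy

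$$
\mathrm{KL}(P_1\|P_0)\le4g\,\frac{\Delta^2}{\mu_0(1-\mu_0)}=\frac13 .
$$

By Pinsker's inequality, their total variation distance is below $1/2$.

Let $Q=\sum_tq_t$. The rule that picks the rate closer to $Q/T$ errs with probability at least $1/4$ under one of the two rates. For that rate $\mu$, we have $\mathbb E|Q-\mu T|\ge\Delta T/8$. On the other hand, the weights $\pm1$ give $\mathbb E|Q-\mu T|\le g+\sqrt T/2$. Thus

$$
g+\frac{\sqrt T}{2}\ge\frac{T}{64\sqrt g}.
$$

It follows that $g\ge\min\{(T/128)^{2/3},\,T/4096\}$. For large $T$, the minimum is the first term and exceeds one, which proves the claim. ∎

### A.4 Proofs of Corollaries 1 and 2

Both proofs take place on the event $\Gamma\le R$.

**Corollary 1.** Part (a) is the bound for the Type-II test, divided by $T$.

For (b), the selection $\pi_t$ maximizes $\langle\pi,q_t\rangle-\alpha_t|\pi|$ over $|\pi|\le B_t$. Hence

$$
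\langle h_t-\pi_t,q_t\rangle\le\alpha_t(|h_t|-|\pi_t|).
$$

The tests $h$ and $-\pi$ give $\sum_t\langle h_t-\pi_t,A_t-q_t\rangle\le2R$. Summing the first inequality over $t$ and adding the second proves (b). ∎

**Corollary 2.** Use the tests $-\pi$ and $h\in\Pi$. Put

$$
\tau=1-\varepsilon,\qquad
\kappa=1+\ln(C/\tau),\qquad
\varphi(y)=\frac\tau C\max\{1,e^{\kappa y-1}\}.
$$

Then $\varphi(1)=1$, and $\int_0^Y\varphi=\varphi(Y)/\kappa$ for $Y\ge1/\kappa$.

The controller scans interactions in order. Let $y$ be the fraction of the budget already spent when it reaches an interaction with score $q$ and cost $c$. It selects the interaction if $q\ge\tau$, $q\ge c\varphi(y)$, and the cost fits in the remaining budget. Every selected score is at least $\tau$, so the test $-\pi$ gives (a).

For (b), let $S$ be the sum of the selected scores. Let $S_h$ be the sum of those scores selected by $h$ that are at least $\tau$. We claim that

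$$
S\ge S_h/\kappa-2C. \tag{12}
$$

Let $Y$ be the final fraction spent, and put $D=\sum_{\text{selected}}(q-c\varphi(y))$. Every term of $D$ is nonnegative. Since $\varphi$ is nondecreasing and at most one, and costs are at most $C$, comparison with the integral gives

$$
S\ge D+B\int_0^Y\varphi-C .
$$

There are three cases.

1. Some interaction was refused for lack of budget. Then $Y>1-C/B$, so $S\ge B/\kappa-2C$. Also $S_h\le B$, because $q\le1\le c$.
2. No such refusal occurred and $Y\le1/\kappa$. Then every score of at least $\tau$ was selected, so $S\ge S_h$.
3. No such refusal occurred and $Y>1/\kappa$. Every unselected score of at least $\tau$ satisfies $q<c\varphi(Y)$, so $S_h\le D+B\varphi(Y)$. Meanwhile, $S\ge D+B\varphi(Y)/\kappa-C$.

Each case gives (12).

Finally, $q\mathbf 1\{q\ge\tau\}\ge(q-\tau)/\varepsilon$ on $[0,1]$, and $h$ makes at most $E_h/(1-\varepsilon')$ selections. The test $h$ therefore yields

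$$
S_h\ge\frac1\varepsilon\Big(E_h-R-\frac{\tau E_h}{1-\varepsilon'}\Big)
=\frac{\varepsilon-\varepsilon'}{\varepsilon(1-\varepsilon')}E_h-\frac R\varepsilon .
$$

The learner finds at least $S-R$ edits. Combining this with (12), $\kappa\ge1$ and $\varepsilon<1$ proves (b). ∎

### A.5 Proof of Theorem 4

**The controller.** Define continuation values backward by

$$
W_T=L(x,\pi,\pi\circ A,q),\qquad
W_{t-1}=\sup_{x_t,q_t}\ \min_{\pi_t\in\mathcal F_t}\ \mathbb E_{A_t\sim q_t}W_t .
$$

Thus $W_0=V'_{\mathrm{inf}}$. Let $\sigma_t(q_t)$ attain the minimum.

Feasibility does not depend on labels. By backward induction, each $W_t$ therefore changes by at most one when a revealed label is flipped. Coupling the labels coordinate by coordinate gives, for any announced $q_t$,

$$
\mathbb E_{A_t\sim\eta_t}W_t\le W_{t-1}+\sum_i\pi_{t,i}|q_{t,i}-\eta_{t,i}| .
$$

Summing over rounds and applying (6), we obtain

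$$
\mathbb E\,L(x,\pi,\pi\circ A,\eta)\le V'_{\mathrm{inf}}+\mathbb E\sum_{t,i}\Big[\pi_{t,i}|q_{t,i}-\eta_{t,i}|+(\eta_{t,i}-q_{t,i})_+\Big]. \tag{13}
$$

**The scores.** Fix a round and drop the index $t$. For $r=1,\dots,M$, set

$$
q_i^r=\min\Big\{1,\ f_i+\frac{1}{1+\sum_{r'<r}\pi_i^{r'}}\Big\},\qquad
\pi^r=\sigma(q^r).
$$

Announce $q^r$ for a uniformly random $r$. Put $N_i=\sum_r\pi_i^r$, $p_i=N_i/M$ and $\Delta_i=|f_i-\eta_i|$.

If $N_i=0$, then every $q_i^r$ equals one, so $(\eta_i-q_i^r)_+=0$. Otherwise, the inequality $(\Delta-z)_+\le\Delta^2/(4z)$ gives

$$
(\eta_i-q_i^r)_+\le\Big(\Delta_i-\frac1{1+N_i}\Big)_+\le\frac{(1+N_i)\Delta_i^2}{4}\le\frac{Mp_i\Delta_i^2}{2}.
$$

On the $k$th simulated selection of interaction $i$, its score exceeds $f_i$ by at most $1/k$. Hence

$$
\mathbb E_r\big[\pi_i|q_i-\eta_i|\big]\le p_i\Delta_i+\frac{1+\ln M}{M}\le\frac{Mp_i\Delta_i^2}{2}+\frac{2+\ln M}{M}.
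$$

Add these two bounds, use $p_i=\mathbb E_r\pi_i$ and (5), and substitute into (13). This proves the main inequality.

**Finite classes.** When $|\pi|\le m$, the loss $f\mapsto\sum_i\pi_i(f_i-A_i)^2$ is $1/(2m)$-exp-concave on $[0,1]^n$. Indeed, on the selected coordinates its Hessian is $2I$ and its squared gradient norm is at most $4m$.

For $\alpha$-exp-concave losses, the exponentially weighted average has regret at most $\ln|\mathcal H|/\alpha$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3). Its expected regret against the true posterior equals the left side of (5). We may therefore take $\mathrm{Est}=2m\ln|\mathcal H|$. The choice $M=\lceil\sqrt{nT\ln(enT)/\mathrm{Est}}\,\rceil$ gives the stated rate.

**The retraining example.** It remains to check (6) for $\mathrm{OPT}$. Consider a strategy that knows $\eta$ and $\eta'$ and faces labels $A'\sim\eta'$. Using independent coins, it can convert each revealed label into a label $\tilde A_{t,i}$ with mean $\eta_{t,i}$ such that

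$$
\Pr[\tilde A_{t,i}>A'_{t,i}]=(\eta_{t,i}-\eta'_{t,i})_+ .
$$

Let it follow the optimal strategy for $\eta$ on the converted labels. Since $U$ is nondecreasing and each label has influence at most one, replacing $\tilde A$ by $A'$ lowers $U$ by at most the number of coordinates with $\tilde A_{t,i}>A'_{t,i}$. Taking expectations gives

$$
\mathrm{OPT}(x,\eta)-\mathrm{OPT}(x,\eta')\le\sum_{t,i}(\eta_{t,i}-\eta'_{t,i})_+ . \qquad ∎
$$
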